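# A necessary and sufficient condition for strong stationarity in bilevel optimal control with a strongly convex linear-quadratic lower level

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the bilevel optimal control problem of Mehlitz and Wachsmuth. It has linear autonomous dynamics and a linear-quadratic lower level whose inequality constraints have full rank in the lower level control. We assume that the lower level control weight is positive definite, which also follows from the hypotheses of their strong stationarity theorem. At an arbitrary feasible point, we give a condition which is necessary and sufficient for local optimality to imply strong stationarity for every smooth objective. We deduce that local minimizers are strongly stationary for all objectives, initial states, and constraint bounds if and only if a Rosenbrock system matrix has full row rank at one value of its argument. This removes the controllability assumption of Mehlitz and Wachsmuth and replaces their rank assumption by the weakest possible one. Sufficiency follows from a constraint qualification for nonlinear complementarity constrained programs in Lebesgue spaces.

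**Keywords** Bilevel Optimal Control · Mathematical Program with Complementarity Constraints · Strong Stationarity · Constraint Qualification · System Matrix

**Mathematics Subject Classification** 49K15 · 90C33 · 90C48 · 93B25

## 1 Introduction

Replacing a convex lower level problem by its optimality conditions turns a bilevel program into a mathematical program with complementarity constraints (MPCC). The most informative of the usual multiplier rules for MPCCs is strong stationarity, but it can fail at minimizers even if all data are linear. In finite dimensions it holds under MPCC-LICQ, cf. [12]. In function spaces it is usually derived from surjectivity, or from the density argument of Mignot [10].

Mehlitz and Wachsmuth [8] obtained strong stationarity for MPCCs and bilevel programs in Banach spaces from the surjectivity of the constraint derivative. Their final result [8, Theorem 5.1] concerns a bilevel optimal control problem with a linear-quadratic lower level. It requires a controllability condition and the full row rank of a matrix $\hat D$, which forces the upper level control to enter every lower level inequality directly. Guo and Ye [3] proved strong stationarity in Fritz John form for general optimal control problems with complementarity constraints under a pointwise MPCC-LICQ. Their approach was applied to linear complementarity systems in [14]. Structural sufficient conditions in discrete time are given in [6], and the weaker concept of M-stationarity is treated for a class of MPCCs in Lebesgue spaces in [4]. We are not aware of an earlier condition for strong stationarity in continuous time which is also necessary.

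Here we provide one for the problem of [8], assuming that the lower level control weight is positive definite. The rank condition on $\hat D$ implies this assumption, and singular weights are not treated. Necessity is understood as in the work of Gould and Tolle [2]: whenever the condition fails, some objective has a minimizer which is not strongly stationary.

Section 2 collects finite-dimensional tools. In Section 3 we show that an error bound and a compactness property of the singular multipliers give strong stationarity for MPCCs in Lebesgue spaces. Section 4 characterizes the feasible points of the bilevel optimal control problem at which local optimality always implies strong stationarity (Theorem 4.1). No regularity of the active sets is required there. Section 5 derives rank tests, and its Theorem 5.2 is the sharp form of [8, Theorem 5.1]. An example shows that this theorem applies in situations where surjectivity, pointwise MPCC-LICQ, and density all fail.

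## 2 Notation and preliminary results

We write $|\cdot|$ for the Euclidean norm, $\mathrm{pr}_L$ for the orthogonal projection onto a subspace $L$, and $\chi_E$ for the characteristic function of a set $E$. The spaces $L_p^k$ and $W_{1,2}^k$ consist of $\mathbb R^k$-valued functions on $(0,T)$. For a closed, convex set $K$, the cone of feasible directions is $\mathcal R_K$, and its polar cone is $\mathcal R_K^\circ$. The letter $c$ denotes generic positive constants.

Vectors $\omega\in\mathbb R^{2r}$ are split into halves $(\omega_{\rm I},\omega_{\rm II})$. The *partner* of $j\in\{1,\dots,2r\}$ is the index $j'=j\pm r$ in the other half. We set
$$\mathcal C:=\{\omega\in\mathbb R^{2r}_+\mid \omega_j\omega_{j'}=0\text{ for all }j\}.$$
For $\hat\omega\in\mathcal C$, we define
$$\begin{aligned}
\mathcal Z(\hat\omega)&:=\{j\mid\hat\omega_j=0\},& \Sigma_w(\hat\omega)&:=\{\mu\in\mathbb R^{2r}\mid \mu_j=0\text{ for }j\notin\mathcal Z(\hat\omega)\},\\
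\mathcal B(\hat\omega)&:=\{j\mid\hat\omega_j=\hat\omega_{j'}=0\},& \Sigma_s(\hat\omega)&:=\{\mu\in\Sigma_w(\hat\omega)\mid\mu_j\ge0\text{ for }j\in\mathcal B(\hat\omega)\}.
\end{aligned}$$
If $\mu\in\Sigma_w(\hat\omega)$, then $\mu_j\mu_{j'}=0$ for $j\notin\mathcal B(\hat\omega)$. Hence $\mu_{\rm I}^\top\mu_{\rm II}\ge0$ on $\Sigma_s(\hat\omega)$.

A subspace $L\subseteq\mathbb R^{2r}$ is *sign-reversing* if every $\mu\in L\setminus\{0\}$ has an index $j$ with $\mu_j\mu_{j'}<0$. A *circuit* of $L$ is an inclusion-minimal support of a nonzero vector in $L^\perp\cap\mathbb R^{2r}_+$.

Circuits are the supports of the extreme rays of this cone. Thus every element of the cone is a sum of elements whose supports are circuits. Let $q_j:=\mathrm{pr}_Le_j$, where $e_j$ is the $j$th unit vector. If $S$ is a circuit, the linear relation among $(q_j)_{j\in S}$ is unique up to scaling and can be taken with positive coefficients. Therefore every proper subfamily is linearly independent, and the convex cone generated by the family equals its span.

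**Lemma 2.1** *Every sign-reversing subspace $L\ne\{0\}$ has a circuit which contains a pair $\{j,j'\}$.*

*Proof* Let $L$ be a counterexample of minimal dimension.

We first show that for each circuit $S$, the space $Y:=\mathrm{lin}\{q_i\mid i\in S\}$ equals $\{0\}$ or $L$. Otherwise, by minimality, $\tilde L:=L\cap Y^\perp$ has a circuit $\tilde S\supseteq\{j,j'\}$. Let $\tilde\omega\ge0$ be a corresponding vector. Each singleton in $S$ is a circuit of $\tilde L$, so $S\cap\tilde S=\emptyset$. Since $\mathrm{pr}_L\tilde\omega\in Y$, we can add a nonnegative vector supported in $S$ to $\tilde\omega$ and obtain an element of $L^\perp$. One of its circuit summands $\omega$ has $\omega_j>0$. Setting the components of $\omega$ in $S$ to zero leaves a nonzero element of $\tilde L^\perp\cap\mathbb R^{2r}_+$ supported in $\tilde S$. Its support must be all of $\tilde S$. Hence $\omega_{j'}>0$, contrary to the choice of $L$.

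For $\mu$ in the unit sphere of $L$, define
$$\omega_j(\mu):=|\mu_{j'}|\max\{-\mu_j\mu_{j'},0\}.$$
This vector is nonnegative and nonzero, and $\mu^\top\omega(\mu)=0$ because partner terms cancel. So $\mu\mapsto\mathrm{pr}_L\omega(\mu)$ is an even, continuous tangent vector field on the sphere.

This field has a zero. That is clear for $\dim L=1$. For $\dim L\ge2$, a tangent field without zeros is homotopic to the identity after normalization, and so has degree one. But even self-maps of a sphere have even degree, cf. [5, Section 2.2].

Fix a zero $\mu$ and let $J:=\{j\mid\mu_j\mu_{j'}<0\}$. This is the support of $\omega(\mu)\in L^\perp$, so it contains a circuit. Choose a circuit $S\subseteq J$ with the fewest indices $j$ satisfying $\mu_j<0$. There is at least one such $j\in S$, since $\mu$ is orthogonal to a nonnegative vector with support $S$. By the choice of $L$, we have $j'\notin S$.

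As $q_j^\top\mu=\mu_j\neq0$, the first step shows that the convex cone generated by $(q_i)_{i\in S}$ is $L$. In particular, it contains $-q_{j'}$. Hence some circuit contained in $S\cup\{j'\}\subseteq J$ contains $j'$. This circuit cannot contain $j$. Since $\mu_{j'}>0$, this contradicts the choice of $S$. □

**Lemma 2.2** *Let $\hat\omega\in\mathcal C$, and let $\{0\}\ne L\subseteq\Sigma_w(\hat\omega)$ be sign-reversing. Then there is $\ell\in\mathbb Z^{2r}\cap\Sigma_w(\hat\omega)$ such that, for all large $\kappa$,*
$$\ell^\top\omega\ge-\kappa|\mathrm{pr}_L\omega|\quad\forall\omega\in\mathcal C,\qquad \mathrm{dist}\big(\Sigma_s(\hat\omega),\,\ell+L\big)\ge1/\kappa.\tag{1}$$

*Proof* Setting the components outside $\mathcal B(\hat\omega)$ to zero maps $L$ onto a nonzero sign-reversing subspace. By Lemma 2.1, this subspace has a circuit $S\supseteq\{j,j'\}$. Let $\omega^*\ge0$ be a corresponding vector. Minimality gives $S\subseteq\mathcal B(\hat\omega)$, so $\omega^*\in L^\perp$.

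By the independence of proper subfamilies, there is $\bar\mu\in L$ with $\bar\mu_j=1$ and $\bar\mu_i=0$ for $i\in S\setminus\{j,j'\}$. Put
$$\ell_j:=-1,\qquad \ell_i:=0\quad(i\in S\setminus\{j\}),\qquad \ell_i:=\lceil|\bar\mu_i|\rceil\quad(i\notin S).$$
Let $\omega\in\mathcal C$. If $\omega_j=0$, then $\ell^\top\omega\ge0$. Otherwise $\omega_{j'}=0$, and then $(\ell+\bar\mu)^\top\omega\ge0$. This proves the first inequality. The second holds because $(\zeta-\ell-\mu)^\top\omega^*\ge\omega^*_j>0$ for all $\zeta\in\Sigma_s(\hat\omega)$ and $\mu\in L$. □

**Lemma 2.3** *If $\Phi$ is an absolutely continuous matrix function on $[0,T]$, then $\dot\Phi(t)\ker\Phi(t)\subseteq\operatorname{im}\Phi(t)$ for almost every $t$.*

*Proof* A subset of $\mathbb R$ has at most countably many isolated points. So almost every $t$ is a point of differentiability and a limit of points $t_i\ne t$ with $\operatorname{rank}\Phi(t_i)=\operatorname{rank}\Phi(t)$. Then the projections onto $\operatorname{im}\Phi(t_i)$ converge to the projection onto $\operatorname{im}\Phi(t)$. For $\alpha\in\ker\Phi(t)$, the vectors $\Phi(t_i)\alpha/(t_i-t)\in\operatorname{im}\Phi(t_i)$ converge to $\dot\Phi(t)\alpha$. □

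## 3 MPCCs in Lebesgue spaces

### 3.1 The problem and its stationarity concepts

Let $\mathbf C:=\{\omega\in L_2^{2r}\mid\omega(t)\in\mathcal C\text{ a.e.}\}$. We consider
$$a(p)\to\min,\qquad b(p)\in K,\qquad g(p)\in\mathbf C.\tag{2}$$
Here $X$ and $W$ are reflexive Banach spaces, and $K\subseteq W$ is closed and convex. The maps $a\colon X\to\mathbb R$, $b\colon X\to W$, and $g\colon X\to L_2^{2r}$ are continuously Fréchet differentiable. Let $M$ be the feasible set. We fix $\hat p\in M$, put $\hat\omega:=g(\hat p)$, and evaluate all derivatives at $\hat p$.

**Definition 3.1** The point $\hat p$ is *weakly stationary* if there are $\varrho\in\mathcal R_K(b(\hat p))^\circ$ and $\mu\in L_2^{2r}$ with
$$a'+b'^*[\varrho]=g'^*[\mu],\qquad\mu(t)\in\Sigma_w(\hat\omega(t))\ \text{ a.e.}\tag{3}$$
It is *strongly stationary* if, in addition, one can achieve $\mu(t)\in\Sigma_s(\hat\omega(t))$ a.e. A *singular multiplier* is a pair $(\varrho,\mu)$ with $\varrho\in\mathrm{lin}\,\mathcal R_K(b(\hat p))^\circ$ which solves (3) with $a'$ replaced by $0$.

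These are the stationarity concepts of [8, Definition 3.1] for the cone of nonpositive functions, cf. [8, Lemma 5.1]. In the notation used there, $g=(-c,d)$.

### 3.2 A constraint qualification

We use two conditions.

**(CQ1)** There is $c>0$ with $\mathrm{dist}(p,M)\le c\,\mathrm{dist}\big((b(p),g(p)),K\times\mathbf C\big)$ for all $p$ near $\hat p$.

**(CQ2)** For every bounded sequence $(\varrho^i,\mu^i)$ of singular multipliers, a subsequence of $(\mu^i)$ converges in $L_1^{2r}$.

The next proof combines three known devices: exact penalization [1], one multiplier for each branch of the complementarity set as in [4], and the convexifying effect of fast oscillations, cf. [9].

**Theorem 3.1** *Let $\hat p$ be a local minimizer of (2) which satisfies (CQ1). Then $\hat p$ is weakly stationary. If (CQ2) holds as well, then $\hat p$ is strongly stationary.*

*Proof* Since $a$ is locally Lipschitz, (CQ1) gives $c_0>0$ such that $\hat p$ locally minimizes
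$$a(p)+c_0\,\mathrm{dist}\big((b(p),g(p)),K\times\mathbf C\big).$$
Let $\mathcal F$ be the space of $\omega\in L_2^{2r}$ with $\omega_j(t)=0$ for $j\in\mathcal Z(\hat\omega(t))$. Let $\mathbf C_0$ be the set of $\omega\in\mathbf C$ with $\omega_j(t)=0$ for $j\notin\mathcal B(\hat\omega(t))$. Fix $\omega^0\in\mathbf C_0$, and take
$$d\in X,\qquad\zeta\in\mathcal R_K(b(\hat p)),\qquad\omega\in\mathcal F+\mathbb R_+\omega^0.\tag{4}$$
Set $E_\tau:=\{t\mid\hat\omega(t)+\tau\omega(t)\in\mathcal C\}$. Then $\hat\omega+\tau\chi_{E_\tau}\omega\in\mathbf C$, and $\chi_{E_\tau}\omega\to\omega$ in $L_2^{2r}$ as $\tau\downarrow0$ by dominated convergence. Evaluating the penalty function at $\hat p+\tau d$ yields
$$a'[d]+c_0\big\|(b'[d]-\zeta,\ \omega-g'[d])\big\|\ge0.$$

For $e\in W\times L_2^{2r}$, let $\varphi(e)$ be the infimum of
$$a'[d]+c_0\big\|e+(b'[d]-\zeta,\ \omega-g'[d])\big\|$$
over the convex cone (4). Then $\varphi$ is sublinear and $|\varphi(e)|\le c_0\|e\|$. By the Hahn–Banach theorem, it has a linear minorant $(\varrho,\mu)$ of norm at most $c_0$. On the cone (4), this gives
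$$a'[d]+\langle b'[d]-\zeta,\varrho\rangle+\langle\omega-g'[d],\mu\rangle\ge0.$$
Thus $(\varrho,\mu)$ is a multiplier of weak stationarity with $\langle\omega^0,\mu\rangle\ge0$. This proves the first claim.

Let $\Lambda$ be the set of $\mu$-components of all multipliers of weak stationarity with norm at most $c_0$. It is nonempty, convex, and weakly compact. Differences of such multipliers are singular multipliers, so (CQ2) makes $\Lambda$ compact in $L_1^{2r}$.

Suppose that $\hat p$ is not strongly stationary. Then $\Lambda$ is disjoint from the closed, convex cone of functions with $\mu_j(t)\ge0$ for $j\in\mathcal B(\hat\omega(t))$. Strict separation provides $\omega\ge0$ with $\omega_j(t)=0$ for $j\notin\mathcal B(\hat\omega(t))$ and
$$\max_{\mu\in\Lambda}\langle\omega,\mu\rangle<0.$$
As $\Lambda$ is bounded, we may truncate and assume $\omega\in L_\infty^{2r}$. With $\pi_i(t):=\operatorname{sign}\sin(it)$, the functions
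$$\omega^i:=\big((1+\pi_i)\omega_{\rm I},\,(1-\pi_i)\omega_{\rm II}\big)$$
belong to $\mathbf C_0$ and converge weakly-$*$ to $\omega$ in $L_\infty^{2r}$. By the first part, there are $\mu^i\in\Lambda$ with $\langle\omega^i,\mu^i\rangle\ge0$. A subsequence converges in $L_1^{2r}$ to some $\mu\in\Lambda$. Then $\langle\omega,\mu\rangle\ge0$, a contradiction. □

**Remark 3.1** If $(b',g')$ is surjective, then (CQ1) follows from the Lyusternik–Graves theorem and the only singular multiplier is zero. So for pointwise complementarity in $L_2^r$, Theorem 3.1 contains the strong stationarity assertions of [8, Theorems 3.1 and 4.1].

## 4 Strong stationarity in bilevel optimal control

### 4.1 The problem and its KKT-reformulation

The problem of [8, Section 5] is
$$\begin{gathered}
F:=F_0(x(T),y(T))+\int_0^TF_1(t,x,y,u,v)\,dt\to\min,\\
\dot x=C_xx+C_uu,\qquad x(0)=x_0,\qquad(y,v)\in\Psi(x,u),
\end{gathered}\tag{5}$$
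where $\Psi(x,u)$ is the solution set of
$$\begin{gathered}
\tfrac12y(T)^\top R_0y(T)+\tfrac12\int_0^T\big[y^\top(R_yy+2Px)+v^\top R_vv\big]dt\to\min_{y,v},\\
\dot y=A_xx+B_yy+A_uu+B_vv,\qquad y(0)=y_0,\qquad D_uu+D_vv\le\delta.
\end{gathered}$$
The variables are $(x,y,u,v)\in W_{1,2}^n\times W_{1,2}^m\times L_2^k\times L_2^l$. The following assumptions hold for the rest of the article.

1. All matrices are constant, $\delta\in L_2^r$, and $D_v$ has full row rank $r$.
2. The matrices $R_0$ and $R_y$ are symmetric positive semidefinite, and $R_v$ is symmetric positive definite.
3. The objective is *admissible*. This means that $F$ is continuously Fréchet differentiable, its derivative is obtained by differentiating $F_0$ and the integrand, and the gradient of $F_1$ along each argument is square integrable.

Write $w:=(u,v)$. Examples of admissible objectives are
$$F_f:=\int_0^Tf(t)^\top w(t)\,dt,\qquad f\in L_2^{k+l}.$$
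For bounded $f$, they also satisfy the growth conditions imposed in [8].

Let $\vartheta$ be the lower level adjoint state, $z:=(x,y,\vartheta)$, and $N:=n+2m$. We use the matrices from [8],
$$\hat A=\begin{pmatrix}C_x&0&0\\A_x&B_y&0\\P&R_y&-B_y^\top\end{pmatrix},\quad
\hat B=\begin{pmatrix}C_u&0\\A_u&B_v\\0&0\end{pmatrix},\quad
\hat C=\begin{pmatrix}0&0&B_v^\top\\0&0&0\end{pmatrix},\quad
\hat D=\begin{pmatrix}0&-R_v\\D_u&D_v\end{pmatrix}.$$
For $p=(z,w,\lambda)\in X:=W_{1,2}^N\times L_2^{k+l}\times L_2^r$, define
$$\begin{aligned}
b(p)&:=\big(\dot z-\hat Az-\hat Bw,\ \ R_vv+D_v^\top\lambda-B_v^\top\vartheta,\ \ x(0)-x_0,\ y(0)-y_0,\ \vartheta(T)+R_0y(T)\big),\\
g(p)&:=(s,\lambda),\qquad s:=\delta-D_uu-D_vv.
\end{aligned}$$
The map $b$ takes values in $W:=L_2^N\times L_2^l\times\mathbb R^N$.

By the lower level maximum principle [8, Remark 5.1], $(x,y,u,v)$ is feasible for (5) if and only if $b(p)=0$ and $g(p)\in\mathbf C$ for some $(\vartheta,\lambda)$. This pair is unique and depends continuously on $(x,y,v)$. We therefore identify (5) with the MPCC (2) for $a=F$ and $K=\{0\}$.

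Write $\varrho=(\phi,\beta,\eta)$, $\nu:=\mu_{\rm I}$, and $\psi:=(\beta,-\nu)$. Integration by parts eliminates $\eta$ and turns the equation in (3) into the following system for $\phi=(\phi_x,\phi_y,\phi_\vartheta)\in W_{1,2}^N$:
$$\begin{gathered}
\dot\phi+\hat A^\top\phi+\hat C^\top\psi=\nabla_zF_1^\top,\qquad
\hat B^\top\phi+\hat D^\top\psi=\nabla_wF_1^\top,\qquad\mu=(\nu,D_v\beta),\\
\phi_x(T)=-\nabla_xF_0^\top,\qquad\phi_y(T)=R_0\phi_\vartheta(T)-\nabla_yF_0^\top,\qquad\phi_\vartheta(0)=0.
\end{gathered}\tag{6}$$
Together with $\mu(t)\in\Sigma_s(\hat\omega(t))$, this is the strong stationarity system of [8, Lemmas 5.2 and 5.4]. The sign of $\nabla_zF_1$ is the one derived in [8, (31)].

**Lemma 4.1**

1. *The partial derivative of $b$ with respect to $(z,v)$ is an isomorphism onto $W$. In particular, $s=\mathcal Nu+\mathcal M\lambda+s_0$ holds on $\{b=0\}$, with bounded linear operators $\mathcal N,\mathcal M$ and a fixed $s_0\in L_2^r$.*
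2. *There is $c_1>0$ with $\langle\lambda,\mathcal M\lambda\rangle\ge c_1\|\lambda\|^2$ for all $\lambda\in L_2^r$.*
3. *(CQ1) holds at every feasible point.*

*Proof* Take $(z,w,\lambda)\in\ker b'$ with $u=0$. Then $x=0$ and
$$\tfrac{d}{dt}(\vartheta^\top y)=y^\top R_yy+v^\top R_vv+\lambda^\top D_vv.$$
Integration gives
$$\langle\lambda,-D_vv\rangle=y(T)^\top R_0y(T)+\int_0^T\big(y^\top R_yy+v^\top R_vv\big)dt\ge c\|v\|^2.\tag{7}$$
For $\lambda=0$, this forces $v=0$ and then $z=0$. After $v$ is eliminated using $R_v^{-1}$, the first assertion concerns a linear system of $N$ differential equations with $N$ boundary conditions. Its homogeneous version has only the zero solution, so it is always uniquely solvable.

The left side of (7) equals $\langle\lambda,\mathcal M\lambda\rangle$. The differential equations give $\|\vartheta\|\le c\|v\|$. Then $D_v^\top\lambda=B_v^\top\vartheta-R_vv$ gives $\|\lambda\|\le c\|v\|$, and the second assertion follows.

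For the third assertion, let $p\in X$. After changing $(z,v)$ by at most $c\|b(p)\|$, we may assume $b(p)=0$. A variational inequality with a coercive bounded linear operator on a nonempty, closed, convex set is solvable [7, Theorem II.2.1]. Applied to $\mathcal M$ and the nonnegative cone, this gives a feasible point $p^*$ with the same $u$ as $p$.

For any $(\tilde s,\tilde\lambda)\in\mathbf C$, complementarity implies $\langle\tilde s-s^*,\tilde\lambda-\lambda^*\rangle\le0$. Moreover,
$$\tilde s-s^*=\mathcal M(\tilde\lambda-\lambda^*)+(\tilde s-s)-\mathcal M(\tilde\lambda-\lambda).$$
By coercivity, $\|\tilde\lambda-\lambda^*\|\le c\|(\tilde s,\tilde\lambda)-g(p)\|$. A bound of the same form follows for $\|\lambda-\lambda^*\|$, and hence for $\|p-p^*\|$. □

### 4.2 Singular multipliers

Fix a feasible point $\hat p=(\hat z,\hat w,\hat\lambda)$. We identify its singular multipliers with the pairs $(\phi,\psi)$ which solve (6) for $F_0=F_1=0$ and satisfy $\mu(t)\in\Sigma_w(\hat\omega(t))$ a.e. They form a closed subspace $\mathcal S$ of $W_{1,2}^N\times L_2^{l+r}$.

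**Lemma 4.2** *Every $(\phi,\psi)\in\mathcal S$ satisfies*
$$\beta=R_v^{-1}(B_v^\top\phi_y-D_v^\top\nu),\tag{8}$$
$$\mu=(\nu,-\mathcal M^*\nu),\qquad\|\phi\|_{W_{1,2}^N}+\|\psi\|\le c\|\nu\|.\tag{9}$$
*Moreover, for every feasible $p$ with $\omega:=g(p)$ and all $t\in[0,T]$,*
$$\phi(t)^\top(z(t)-\hat z(t))=-\int_0^t\mu^\top\omega\,d\tau.\tag{10}$$

*Proof* Formula (8) is the $v$-component of the second equation in (6).

Testing $b'^*[\varrho]=g'^*[\mu]$ with the elements of $\ker b'$ having $u=0$ gives $\mu_{\rm II}=-\mathcal M^*\nu$. Since $b'$ is surjective, $\|\varrho\|\le c\|b'^*[\varrho]\|\le c\|\nu\|$. The adjoint equation then bounds $\dot\phi$, which proves (9).

Finally, denote differences between $p$ and $\hat p$ by $\Delta$. Then
$$\tfrac{d}{dt}(\phi^\top\Delta z)=-\psi^\top(\hat C\Delta z+\hat D\Delta w)=-\beta^\top D_v^\top\Delta\lambda-\nu^\top\Delta s=-\mu^\top\Delta\omega.$$
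As $\mu^\top\hat\omega=0$ a.e. and $\phi(0)^\top\Delta z(0)=0$, we obtain (10). □

**Definition 4.1** The point $\hat p$ satisfies the *domination condition* (D) if there is a function $\gamma\colon(0,T)\to[0,\infty)$ such that every element of $\mathcal S$ satisfies
$$|\nu(t)|\le\gamma(t)\,|\phi(t)|\quad\text{for a.e. }t\in(0,T).$$

The function $\gamma$ need not be integrable, and (D) does not involve the objective.

**Proposition 4.1** *Suppose that (D) fails at $\hat p$. Then there is $f\in L_2^{k+l}$ such that $\hat p$ is a global minimizer of (5) with $F=F_f$ but is not strongly stationary. If the elements with bounded $\psi$ are dense in $\mathcal S$, then $f$ can be chosen bounded.*

*Proof* *Step 1: pointwise subspaces.* Choose a dense sequence $(\phi^i,\psi^i)$ in $\mathcal S$, with bounded $\psi^i$ in the second case. Fix representatives of the corresponding $\mu^i$, and put
$$G(t):=\mathrm{lin}\{(\phi^i(t),\mu^i(t))\mid i\ge1\},\qquad L(t):=\{\zeta\mid(0,\zeta)\in G(t)\}.$$
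Passing to a.e. convergent subsequences shows that each singular multiplier satisfies $(\phi(t),\mu(t))\in G(t)$ a.e.

The linear map $(\xi,\zeta)\mapsto\zeta-\mathrm{pr}_{L(t)}\zeta$ on $G(t)$ vanishes when $\xi=0$. Hence, for every $t$ and all $\kappa$ above a threshold depending on $t$,
$$\mathrm{dist}(\zeta,L(t))\le\kappa|\xi|\qquad\forall(\xi,\zeta)\in G(t).\tag{11}$$
Since (D) fails, the set $\{t\mid L(t)\ne\{0\}\}$ is not null.

For a.e. $t$, we have $L(t)\subseteq\Sigma_w(\hat\omega(t))$. By (8), its elements have the form $(\nu,-D_vR_v^{-1}D_v^\top\nu)$. The matrix $D_vR_v^{-1}D_v^\top$ is positive definite, so $L(t)$ is sign-reversing.

*Step 2: uniform constants.* For $J\in\mathbb N$, let $\Phi$ and $\Theta$ be the matrix functions with columns $\phi^1,\dots,\phi^J$ and $\mu^1,\dots,\mu^J$. Define $h\in L_2^{2r}$ by $h_j:=\sum_{i\le J}|\mu^i_j|$, so that $h(t)\in\Sigma_w(\hat\omega(t))$ a.e.

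By Step 1 and Lemmas 2.2 and 2.3, almost every $t$ with $L(t)\ne\{0\}$ admits a triple $(J,\ell,\kappa)\in\mathbb N\times\mathbb Z^{2r}\times\mathbb N$ with the following properties.

- (a) The space $G(t)$ is spanned by the first $J$ pairs, (11) holds, and $|h(t)|\le\kappa$.
- (b) We have $\ell\in\Sigma_w(\hat\omega(t))$, and (1) holds for $\hat\omega(t)$ and $L(t)$.
- (c) For each $\zeta\in L(t)$ there are $\alpha,\tilde\alpha\in\mathbb R^J$ with
$$\Phi(t)\alpha=0,\qquad\Theta(t)\alpha=\zeta,\qquad\dot\Phi(t)\alpha=\Phi(t)\tilde\alpha,\qquad|\tilde\alpha|\le\kappa|\zeta|.$$

For a fixed triple, the set of such $t$ is measurable. Indeed, it is described by countably many rank conditions and a semialgebraic condition on $(\hat\omega,\Phi,\dot\Phi,\Theta)(t)$. There are countably many triples, so one of them works on a set $E_0$ of positive measure. We fix this triple.

*Step 3: the objective.* Let $p$ be feasible and $\omega:=g(p)\ge0$. By (10),
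$$\Phi(t)^\top(z(t)-\hat z(t))=-\int_0^t\Theta^\top\omega\,d\tau,$$
and this vector has norm at most $\langle h,\omega\rangle$. We differentiate the identity and multiply by $\alpha$ from (c). For a.e. $t\in E_0$ and all $\zeta\in L(t)$, this gives
$$\zeta^\top\omega(t)=-\tilde\alpha^\top\Phi(t)^\top(z(t)-\hat z(t)).$$
Therefore $|\mathrm{pr}_{L(t)}\omega(t)|\le\kappa\langle h,\omega\rangle$. By (b), it follows that $\ell^\top\omega(t)\ge-\kappa^2\langle h,\omega\rangle$ a.e. on $E_0$.

Choose $E\subseteq E_0$ of small measure $\varepsilon>0$, and put
$$\ell_\varepsilon:=\chi_E\,\ell+\kappa^2\varepsilon h.$$
Then $\ell_\varepsilon(t)\in\Sigma_w(\hat\omega(t))$ a.e. and $\|\ell_\varepsilon\|\le c\sqrt\varepsilon$. Every feasible $p$ satisfies
$$\langle\ell_\varepsilon,g(p)\rangle\ge0=\langle\ell_\varepsilon,\hat\omega\rangle.\tag{12}$$

An element $d=(z,w,\lambda)$ of $\ker b'$ is recovered from $w$ by solving forward for $(x,y)$, backward for $\vartheta$, and setting $\lambda=(D_vD_v^\top)^{-1}D_v(B_v^\top\vartheta-R_vv)$. These formulas make sense for all $w$. They define a linear operator $\mathcal G$ with $g'[d]=\mathcal Gw$ on $\ker b'$, and $\mathcal G$ is bounded both between the $L_2$-spaces and between the $L_1$-spaces.

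Put $f:=\mathcal G^*\ell_\varepsilon$. By (12), $\hat p$ globally minimizes $F_f$. If $h$ is bounded, so is $f$.

*Step 4: failure of strong stationarity.* Suppose that $\mu^s$ is a multiplier of strong stationarity for $F_f$, and let $\mu:=\mu^s-\ell_\varepsilon$. Then $g'^*[\mu]$ vanishes on $\ker b'$. Since $b'$ is surjective, $g'^*[\mu]$ lies in the range of $b'^*$. So $\mu$ belongs to some $(\phi,\psi)\in\mathcal S$.

The sign conditions on $\mu^s$, formula (9), and coercivity give
$$0\le\langle\mu^s_{\rm I},\mu^s_{\rm II}\rangle\le-c_1\|\nu\|^2+c\|\nu\|\|\ell_\varepsilon\|+\|\ell_\varepsilon\|^2.$$
Thus $\|\nu\|\le c\sqrt\varepsilon$, and (9) yields $\|\phi\|_\infty\le c\sqrt\varepsilon$ with $c$ independent of $\varepsilon$. By (a) and (b), for a.e. $t\in E$,
$$\frac1\kappa\le\mathrm{dist}\big(\mu^s(t),\ell+L(t)\big)=\mathrm{dist}\big(\mu(t)+\kappa^2\varepsilon h(t),L(t)\big)\le c\kappa\sqrt\varepsilon+\kappa^3\varepsilon.$$
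This is false for small $\varepsilon$. □

We can now state the characterization at a single point.

**Theorem 4.1** *Under the assumptions of Section 4.1, the following statements are equivalent for every feasible point $\hat p$ of (5).*

1. *Condition (D) holds at $\hat p$.*
2. *Condition (CQ2) holds at $\hat p$.*
3. *The point $\hat p$ is strongly stationary for every admissible objective for which it is a local minimizer.*
4. *The point $\hat p$ is strongly stationary for every objective $F_f$, $f\in L_2^{k+l}$, for which it is a global minimizer.*

*Proof* Assume (D) and take a bounded sequence of singular multipliers. By (9), a subsequence converges weakly in $\mathcal S$. After subtracting its limit, we have $\phi^i\to0$ uniformly. Then (D) and (8) give $\mu^i\to0$ a.e. The sequence is bounded in $L_2^{2r}$, so Vitali's theorem gives convergence in $L_1^{2r}$. Hence 1 implies 2.

Statement 2 implies 3 by Lemma 4.1 and Theorem 3.1. Clearly, 3 implies 4. Finally, 4 implies 1 by Proposition 4.1. □

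## 5 An algebraic criterion

We test (D) by means of the Rosenbrock system matrix [11]
$$\Pi(\sigma):=\begin{pmatrix}\hat A-\sigma I&\hat B\\\hat C&\hat D\end{pmatrix}\in\mathbb R^{(N+l+r)\times(N+k+l)}.$$
We call $\mathcal Z(\hat\omega(t))$ the *pattern* of $\hat p$ at time $t$. For a pattern $\mathcal Z$, let
$$U_{\mathcal Z}:=\{(\beta,-\nu)\in\mathbb R^{l+r}\mid(\nu,D_v\beta)_j=0\text{ for }j\notin\mathcal Z\}.$$

**Definition 5.1** A pattern $\mathcal Z$ is *regular* if $\Pi(\sigma)^\top$ is injective on $\mathbb R^N\times U_{\mathcal Z}$ for some $\sigma\in\mathbb R$.

The relevant minors are polynomials of degree at most $N$. It therefore suffices to test $\sigma=0,1,\dots,N$.

Almost everywhere on the set where the pattern is $\mathcal Z$, singular multipliers solve
$$\dot\phi+\hat A^\top\phi+\hat C^\top\psi=0,\qquad\hat B^\top\phi+\hat D^\top\psi=0,\qquad\psi\in U_{\mathcal Z}.\tag{13}$$
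The next lemma uses the classical iteration for the weakly unobservable subspace, cf. [13, Chapter 7]. We need it on arbitrary measurable sets.

**Lemma 5.1** *For every pattern $\mathcal Z$ there is a subspace $V\subseteq\mathbb R^N$ such that*
$$\Gamma:=\{(\phi,\psi)\in V\times U_{\mathcal Z}\mid\hat A^\top\phi+\hat C^\top\psi\in V,\ \hat B^\top\phi+\hat D^\top\psi=0\}$$
*has the following properties.*

1. *If $(\phi,\psi)\in W_{1,2}^N\times L_2^{l+r}$ solves (13) a.e. on a measurable set $E$, then $(\phi(t),\psi(t))\in\Gamma$ a.e. on $E$.*
2. *The projection $\Gamma\to V$ is surjective. It is bijective if $\mathcal Z$ is regular.*

*Proof* Start with $V_0:=\mathbb R^N$. Define $\Gamma_i$ as above with $V_i$ in place of $V$, and let $V_{i+1}\subseteq V_i$ be its projection. This sequence becomes stationary at some $V$, and then $\Gamma\to V$ is surjective.

The derivative of an absolutely continuous function vanishes a.e. on its zero set. So if $\phi\in V_i$ a.e. on $E$, then $\dot\phi\in V_i$ a.e. on $E$. By (13), this gives $(\phi,\psi)\in\Gamma_i$ and $\phi\in V_{i+1}$ a.e. on $E$. The first assertion follows by induction.

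If $\mathcal Z$ is regular, the map $(\phi,\psi)\mapsto(\hat A^\top-\sigma I)\phi+\hat C^\top\psi$ from $\Gamma$ to $V$ is injective for some $\sigma$. Thus $\dim\Gamma\le\dim V$, and the projection is bijective. □

**Theorem 5.1** *Let the assumptions of Section 4.1 hold, and let $\hat p$ be feasible for (5).*

1. *If the pattern of $\hat p$ is regular for a.e. $t$, then (D) holds. In particular, $\hat p$ is strongly stationary if it is a local minimizer.*
2. *If the pattern equals one fixed irregular pattern a.e. on a nonempty open interval, then (D) fails.*
3. *Suppose that $(0,T)$ splits into finitely many nondegenerate intervals on each of which the pattern is a.e. constant. Then (D) holds if and only if all these patterns are regular. If (D) fails, the function $f$ in Proposition 4.1 can be chosen bounded.*

*Proof* By Lemma 5.1, $\psi(t)$ is a fixed linear function of $\phi(t)$ a.e. on the set where a given regular pattern is attained. There are finitely many patterns, so in the first case (D) holds with constant $\gamma$.

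Now let an irregular pattern $\mathcal Z$ be attained a.e. on an open interval. The restriction of $\Pi(\sigma)^\top$ to $\mathbb R^N\times U_{\mathcal Z}$ has a nontrivial kernel over the field of rational functions. Clearing denominators gives a nonzero polynomial $(\bar\phi,\bar\psi)$ with values in $\mathbb R^N\times U_{\mathcal Z}$ and
$$\sigma\bar\phi(\sigma)=\hat A^\top\bar\phi(\sigma)+\hat C^\top\bar\psi(\sigma),\qquad\hat B^\top\bar\phi(\sigma)+\hat D^\top\bar\psi(\sigma)=0.$$
The first equation shows that $\bar\psi\ne0$ and $\deg\bar\phi<d:=\deg\bar\psi$. By the second, the leading coefficient $(\beta_d,-\nu_d)$ of $\bar\psi$ satisfies $R_v\beta_d+D_v^\top\nu_d=0$. Hence $\nu_d\ne0$.

Choose a smooth function $\xi\neq0$ with compact support in the interval, and set $\xi_i(t):=i^{-d}\xi(t)\sin(it)$ for $i\ge1$. Then
$$(\phi^i,\psi^i):=\big(\bar\phi(-\tfrac d{dt})\xi_i,\ \bar\psi(-\tfrac d{dt})\xi_i\big)\in\mathcal S.$$
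We have $\phi^i\to0$ uniformly, while
$$\nu^i(t)=(-1)^d\xi(t)\sin^{(d)}(it)\,\nu_d+O(1/i)$$
is uniformly bounded and does not tend to zero in $L_2^r$. So $\nu^i$ does not tend to zero a.e., and (D) fails.

For the third assertion, it remains to show that the elements with bounded $\psi$ are dense in $\mathcal S$. On each interval, take $V$ and $\Gamma$ from Lemma 5.1. Choose a linear map $\Xi$ on $V$ whose graph lies in $\Gamma$, and let $U_0:=\{\psi\mid(0,\psi)\in\Gamma\}$. The solutions of (13) on this interval are exactly
$$\psi=\Xi\phi+\psi_0,\qquad\dot\phi=-(\hat A^\top+\hat C^\top\Xi)\phi-\hat C^\top\psi_0,$$
with an arbitrary initial value in $V$ and an arbitrary square integrable $U_0$-valued function $\psi_0$.

In the product of these parameter spaces, $\mathcal S$ is described by finitely many continuous linear matching and boundary conditions. The parameters with bounded $\psi_0$ form a dense subspace. A dense subspace meets every closed subspace of finite codimension in a dense subset of the latter, which completes the proof. □

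This leads to the sharp version of [8, Theorem 5.1].

**Theorem 5.2** *Fix $T>0$ and matrices satisfying the assumptions of Section 4.1. The following statements are equivalent.*

1. *The matrix $\Pi(\sigma)$ has full row rank $N+l+r$ for some $\sigma\in\mathbb R$.*
2. *For all $x_0$, $y_0$, $\delta$, and all admissible objectives, every local minimizer of (5) is strongly stationary.*

*If these statements fail, then for $x_0=0$, $y_0=0$, and $\delta=0$ there is $f\in L_\infty^{k+l}$ such that the origin is a global minimizer for $F_f$ which is not strongly stationary.*

*Proof* Under the first statement, every pattern is regular, so the first part of Theorem 5.1 applies. Otherwise, the pattern $\{1,\dots,2r\}$ is irregular. For the zero data, the origin is feasible and has this pattern at all times. The third part of Theorem 5.1 and Proposition 4.1 then provide $f$. □

**Remark 5.1** Pointwise MPCC-LICQ with respect to the controls $(u,v,\lambda)$ says that $\hat D^\top$ is injective on $U_{\mathcal Z}$. This implies that $\mathcal Z$ is regular. Otherwise there would be unit vectors $(\phi_\sigma,\psi_\sigma)\in\mathbb R^N\times U_{\mathcal Z}$ in $\ker\Pi(\sigma)^\top$ for all $\sigma$. As $\sigma\to\infty$, we would get $\phi_\sigma\to0$, and a limit point of $\psi_\sigma$ would be a unit vector in $U_{\mathcal Z}\cap\ker\hat D^\top$.

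In particular, the full row rank of $\hat D$ implies the first statement of Theorem 5.2. It also forces a positive semidefinite $R_v$ to be definite. Hence [8, Theorem 5.1] remains true when both of its alternative controllability hypotheses are deleted.

The first example shows that the rank condition in Theorem 5.2 is strictly weaker than the one on $\hat D$.

**Example 5.1** Let $T=1$, $\dot x_1=x_2$, and $\dot x_2=u$, and take the scalar lower level problem
$$\tfrac12y(1)^2+\int_0^1\big(x_2y+\tfrac12v^2\big)dt\to\min,\qquad\dot y=x_1-x_2+v,\qquad v\le\delta.$$
The matrix $\Pi(\sigma)$ is square. Its kernel is given by
$$v=0,\quad\vartheta=v,\quad\sigma\vartheta=x_2,\quad\sigma x_1=x_2,\quad\sigma x_2=u,\quad\sigma y=x_1-x_2+v,$$
and is trivial for $\sigma\ne0$. So all local minimizers are strongly stationary, for all data and all admissible objectives.

Here $D_u=0$. Thus $\hat D$ does not have full row rank, and pointwise MPCC-LICQ fails at every biactive time. For zero data, the origin has the nonzero singular multiplier
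$$\phi_x=(1-t,0),\qquad\phi_y=1,\qquad\phi_\vartheta=t,\qquad\beta=-1,\qquad\nu=2.$$
Consequently, neither $(b',g')$ nor $\mathcal N$ has dense range.

The second example shows that the interval in the second part of Theorem 5.1 cannot be replaced by a set of positive measure. So for general active sets, (D) is strictly weaker than regularity of almost all patterns.

**Example 5.2** Let $\dot x_1=x_2$ and $\dot x_2=u$. For $y,v$ with values in $\mathbb R^2$, take the lower level problem
$$\int_0^T\big(x^\top y+\tfrac12|v|^2\big)dt\to\min,\qquad\dot y=v,\qquad v\le(1-\chi_E)(1,1)^\top.$$
Here $E$ is a closed, nowhere dense set of positive measure, and all initial states are zero. The origin is feasible. Its pattern on $E$ is $\{1,2,3,4\}$, which is irregular because $k=1<2=r$.

For a singular multiplier, (6) gives
$$\phi_y=0,\qquad\dot\phi_\vartheta=\nu,\qquad\phi_{x,2}=0,\qquad\dot\phi_{x,1}=-\phi_{\vartheta,1},\qquad\phi_{x,1}=-\phi_{\vartheta,2}.$$
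Therefore $\nu_2=\phi_{\vartheta,1}$ is continuous and $\nu_1=\dot\nu_2$. Since $\nu$ vanishes a.e. on the open, dense complement of $E$, it follows that $\nu=0$. Hence (D) holds at the origin.
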